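# A TREE-COUNTING PROOF OF THE LENGTH BOUND FOR DETERMINATE GENERALISATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Muggleton and Feng's main theorem says that the length of an ij-determinate relative least general generalisation (rlgg) is bounded by a polynomial which does not involve the number of examples. In this paper we prove such a bound by a single count: every literal is the value of a labelling of one fixed tree. The polynomial printed in their theorem, $O((tfm)^{j^i})$, cannot be proved in general, because it is false for every $i \geq 2$. The tree count supplies the correct polynomial, and a matching construction shows that it is best possible up to a constant factor. The printed bound follows when $i=1$, and also when $j \geq 2$ and each predicate has a bounded number of places or of modes.

## 1 Introduction

Suppose that a learner has produced the following clause for triangular numbers.

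```
triangle(X,Y) ←
        increment(X,U),
        multiply(X,U,V),
        halve(V,Y).
```

The new variables are abbreviations: U stands for X+1 and V for X×(X+1). Neither expression mentions the examples from which the clause was learned. This suggests bounding the length of such a clause by counting expressions.

Muggleton and Feng [6] call a clause ij-determinate when, roughly, each literal is fixed by at most $j$ earlier terms and these dependencies have depth at most $i$. Let the head contain $t$ terms, and let the background knowledge have $m$ predicates with at most $f$ places each. Their Theorem 13 states that, for fixed $i$ and $j$, the ij-determinate rlgg of any number of examples has $O((tfm)^{j^i})$ body literals. Throughout this paper $i,j,t,f,m \geq 1$, and we put

$$\sigma = 1+j+\dots+j^{i-1}, \qquad N = t^{j^i}\,(mf^j)^{\sigma}\,f^{\sigma-1}.$$

Our results are as follows.

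- **Upper bound.** The body has at most $N$ literals (Theorem 3). This is the simpler proof, and it occupies three short paragraphs.
- **Tightness.** Whenever $f>j$, the bound $N$ is attained up to a factor depending only on $i$ and $j$ (Theorem 5).
- **Correction.** The printed bound fails for every $i\geq 2$ (Corollary 6). Corollary 4 recovers it in the cases listed in the abstract.

The closest earlier argument is that of [6] itself, and we take from it the idea of specifying a literal by its predicate, input places and input terms. That argument estimates literals and new terms alternately, using sums of binomial coefficients. It works out depths 1 and 2, extrapolates to depth $i$, and simplifies asymptotically. To complete it one must also account for literals with fewer than $j$ inputs and for terms left over from smaller depths, and then solve the resulting recurrence. Related counts appear in the work of Džeroski, Muggleton and Russell [2], Muggleton [5] and Cohen [1]. Cohen's Theorem 1, for instance, gives a polynomial bound for a function-free clause built one depth at a time from declared modes of bounded arity.

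Naming a variable by the expression which computes it is also an old device. It reverses Rouveirol's flattening [8], it underlies the Skolem chase in database theory [4], and it can be seen in the variable names of Cohen's examples. Here we combine it with the observation that one of the available operations merely returns its input. All expressions can therefore be given the same shape, and their number is a single product. There is no numerical recurrence, no sum over depths or degrees, and no asymptotic step. We know of no earlier statement of the correction or of the matching lower bound.

## 2 Relative least general generalisations

Let $M$ be a finite set of ground facts and let $e_1,..,e_n$ be ground examples of one predicate. In [6], $M$ is the h-easy model $M_h(\mathcal K)$ of background knowledge $\mathcal K$, but its origin plays no part here.

We recall Plotkin's construction [7]. If the ground terms or atoms $u_1,..,u_n$ have the same outermost symbol, then $lgg(u_1,..,u_n)$ has that symbol and its arguments are the lggs of the corresponding arguments. Otherwise it is a variable reserved for the tuple $(u_1,..,u_n)$. The rlgg has head $A=lgg(e_1,..,e_n)$ and body

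$$R=\{lgg(u_1,..,u_n) : u_1,..,u_n\in M \text{ have the same predicate}\}.$$

Let $\theta_k$ replace each variable by the $k$th entry of its tuple, so that $lgg(u_1,..,u_n)\theta_k=u_k$. Then every $l\in R$ satisfies

$$l\theta_1,..,l\theta_n\in M \qquad\text{and}\qquad l=lgg(l\theta_1,..,l\theta_n). \tag{1}$$

This is the familiar view of an rlgg as a direct product (see [3]).

A *place* in an atom is a path from its predicate symbol to one of its subterms, recording the symbols and argument numbers passed on the way. We assume that $M$ involves $m$ predicates and that the facts of each have at most $f$ distinct places between them. Every place of $l\in R$ is among these, since it is a place of the fact $l\theta_1$. The terms of an atom include all its subterms, and $t$ is the number of terms of $A$.

## 3 The length of determinate rlggs

### 3.1 Determinate literals

In the clause of Section 1, values for X and U select a single fact of multiply. Muggleton and Feng introduce the degree of such a dependency informally. The following definitions spell out the form used in their proof.

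**Definition 1** *A literal $l\in R$ of predicate $p$ is determined by the terms $s_1,..,s_j$ at the places $a_1,..,a_j$ if it has these terms at these places and, for each $k$, $l\theta_k$ is the only fact of $p$ in $M$ which has $s_1\theta_k,..,s_j\theta_k$ at these places.*

**Definition 2** *Let $B_0=\emptyset$. Let $T_d$ be the set of terms occurring in $A$ or in $B_d$, and let $B_{d+1}$ be the set of literals of $R$ determined by terms $s_1,..,s_j\in T_d$ at some places. The ij-determinate rlgg is the clause $A\leftarrow B_i$.*

Places may be repeated, so literals with fewer than $j$ inputs are included. Function symbols are allowed, no modes need be declared, and uniqueness is required only on the given examples.

As in the proof in [6], a literal must be singled out by its inputs, without help from constants elsewhere in it. Otherwise no bound in $t$, $f$ and $m$ would exist. For instance, the examples $q(a)$, $q(b)$ and the facts $p(a,c_r)$, $p(b,c_r)$ yield arbitrarily many literals $p(X,c_r)$ with $t=m=1$ and $f=2$.

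### 3.2 Counting trees

**Theorem 3** *The body of the ij-determinate rlgg of $e_1,..,e_n$ with respect to $M$ has at most $N=t^{j^i}(mf^j)^{\sigma}f^{\sigma-1}$ literals.*

**Proof.** Number the places of each predicate using $1,..,f$, and call each of the $mf^j$ tuples $\kappa=(p,a_1,..,a_j)$ a *key*. At most one literal $l$ of $p$ is determined by given terms $s_1,..,s_j$ at $a_1,..,a_j$, because these data fix every $l\theta_k$ and hence, by (1), fix $l$. Call this literal $\kappa(s_1,..,s_j)$. For $1\leq b\leq f$ let $\kappa_b(s_1,..,s_j)$ be its term at place $b$, or $s_1$ if the literal or the place does not exist. In either case $\kappa_{a_1}(s,..,s)=s$.

Every term in $T_{d+1}$ has the form $\kappa_b(s_1,..,s_j)$ with $s_1,..,s_j\in T_d$. This holds by definition for a term of $B_{d+1}$, and by the last identity for a term of $A$. Now write any literal of $B_i$ as $\kappa(s_1,..,s_j)$ with $s_1,..,s_j\in T_{i-1}$, and expand its arguments in this way down to $T_0$. The result is an expression for the literal whose shape is the complete $j$-ary tree of height $i$.

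Each of the $j^i$ leaves carries one of the $t$ terms of $A$. Each of the $\sigma$ inner nodes carries a key, and each inner node except the root also carries a number $b$. There are $N$ such labellings, and each has at most one literal as its value. □

One might also admit literals with no inputs, namely the sole fact of a predicate. To do so, add a dummy place which holds no term and at which inputs are ignored. The same proof then applies with $f+1$ for $f$, which leaves the order of the bound unchanged.

To compare $N$ with the printed bound, use $(j-1)\sigma=j^i-1$ to write

$$N=(tf)^{j^i}\,m^{\sigma}f^{2\sigma-2}. \tag{2}$$

**Corollary 4** *The number of body literals is at most*

*a) $(tfm)^j$ if $i=1$;*

*b) $(tf^3m)^{j^i}$ if $j\geq2$, which is $O((tfm)^{j^i})$ when $f$ is bounded;*

*c) $(ctfm)^{j^i}$ if $j\geq2$ and each predicate is restricted to at most $c\geq1$ modes, that is, tuples of input places.*

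**Proof.** If $i=1$ then $\sigma=1$, and if $j\geq2$ then $\sigma<j^i$. Thus (2) gives a) and b). In case c) the proof of Theorem 3 needs at most $cm$ keys, so there are at most $t^{j^i}(cm)^\sigma f^{\sigma-1}$ labellings. □

## 4 Worst-case background knowledge

This section is not needed for the upper bound. It shows that the difference between $N$ and the printed bound is unavoidable.

Consider the clause with head $q(X)$ and body literals $p_a(X,Y_a)$ and $p_b(Y_a,Z_{ab})$ for $1\leq a,b\leq m$. Make two ground copies of it, using different constants throughout. Take the two heads as examples and the two bodies as background facts. With $i=2$ and $j=1$ the determinate rlgg contains all $m+m^2$ literals. Since $t=1$ and $f=2$, the printed bound would allow only $O(m)$. The following theorem extends this example.

**Theorem 5** *Let $f>j$ and $\varepsilon=1/((j+1)(2j)^j)$. For all $i$, $t$ and $m$ there are a finite set $M$ of ground facts and two examples, with parameters $t$, $f$ and $m$, whose ij-determinate rlgg has at least $\varepsilon^\sigma N$ body literals. Moreover, any $j$ arguments of a fact in $M$ single it out among the facts of its predicate.*

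**Proof.** We build a clause with head $q(X_1,..,X_t)$ from $m$ other predicates of arity $f$. Let $V_0=\{X_1,..,X_t\}$. Each later variable will have a *home*, the argument position at which it is introduced. At stage $d=1,..,i$ add one literal for every choice of

- a predicate,
- a set of $j$ input positions, and
- an assignment of variables from $V_{d-1}$ to these positions which puts no variable at its home.

Fill the other $f-j$ positions of each literal with new variables, and let $V_d$ be the set of all variables introduced at this stage.

A variable stands at its home in only one literal. So two different literals can agree at a position only if it is an input position of both. If two different literals of one predicate agreed at $j$ positions, they would therefore arise from the same choice, which is impossible.

Make two ground copies of the clause, using a different constant for each variable in each copy. Let the heads be the examples and let $M$ be the union of the bodies. The copies share no constant, so any $j$ arguments single out a fact. Identify each variable with the lgg of its two copies. Then every constructed literal lies in $R$, and by induction those of stage $d$ lie in $B_d$.

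The construction treats all positions alike, so at most a fraction $1/f\leq 1/2$ of $V_{d-1}$ has its home at any one position. Since $f-j\geq f/(j+1)$ and $\binom fj\geq(f/j)^j$,

$$|V_d|\;\geq\;(f-j)\,m\binom fj\left(\frac{|V_{d-1}|}{2}\right)^{j}\;\geq\;\varepsilon\, mf^{j+1}\,|V_{d-1}|^j.$$

Hence $|V_i|\geq(\varepsilon mf^{j+1})^\sigma t^{j^i}=\varepsilon^\sigma fN$. Each literal contains at most $f$ of these variables, so $|B_i|\geq\varepsilon^\sigma N$. □

Taking $\mathcal K=M$ gives $M_h(\mathcal K)=M$, so these instances belong to the setting of [6]. Their facts are function-free and every set of $j$ arguments determines the rest. The lower bound is therefore unaffected by the finer points of Definition 1.

**Corollary 6** *For fixed $i$ and $j$, and all $t$, $m$ and $f>j$, the greatest possible number of body literals is $\Theta(N)$. If $i\geq2$ this is not $O((tfm)^{j^i})$.*

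**Proof.** The first statement combines Theorems 3 and 5. For the second take $t=m=1$. By (2), $N/(tfm)^{j^i}=f^{2\sigma-2}$, which is unbounded because $\sigma\geq2$. □

Table 1 shows some small cases, including the setting $i=j=2$ used for quick-sort in [6].

| $i$ | $j$ | Printed bound | True worst case |
|---|---|---|---|
| 1 | 2 | $t^2f^2m^2$ | $t^2f^2m$ |
| 2 | 1 | $tfm$ | $tf^3m^2$ |
| 2 | 2 | $t^4f^4m^4$ | $t^4f^8m^3$ |
| 3 | 2 | $t^8f^8m^8$ | $t^8f^{20}m^7$ |

Table 1: Order of the length of ij-determinate rlggs

The discrepancy comes from the last sentence of the proof in [6]. The count there is $f^{j^{i-1}}t^{j^i}S^{j^{i-1}+1}$, where $S$ is a sum of binomial coefficients which can have order $mf^j$. For $i=2$ this has the same order as $N$, and only the final simplification is wrong. For $i\geq3$ the extrapolated exponents are also too small.

## 5 Conclusion

Every literal of an ij-determinate rlgg is named by a labelling of the complete $j$-ary tree of height $i$. The number of available labels depends only on $t$, $f$ and $m$, which is why the number of examples does not affect the bound. The leaves account for the power of $t$, and the inner nodes for the powers of $m$ and $f$.

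Muggleton and Feng's conclusion, a polynomial bound independent of the number of examples, therefore stands, although their formula must be replaced by $N$. For $f>j$, every correct bound in terms of $t$, $f$ and $m$ follows from Theorem 3 up to a constant factor.
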